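# Effective Dimensions of Partially Observed Networks with Loops

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*A score for selecting among Bayesian networks with latent variables should penalize each network by its effective dimension, the generic rank of its Jacobian matrix. Chen, Kočka and Zhang (2005) showed that for a regular polytree this rank can be assembled from one term per latent node. Their formula can fail once the network has a loop. This paper treats discrete networks with loops. We extend the formula to networks that split at a family and satisfy a rank condition there. We then give a second decomposition that is valid for every network. When treewidth and cardinalities are bounded, it yields a randomized algorithm with linearly many arithmetic operations. Under the same two bounds, we also compute the effective dimension in deterministic polynomial time. For arbitrary networks, we reduce the problem in randomized polynomial time to evaluating the probabilities of single data cases.*

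**Keywords:** Effective dimension; Latent nodes; Loops; Decomposition; Treewidth

## 1. Introduction

Scores of the BIC type charge a Bayesian network for each of its parameters. If some variables are latent, certain changes of the parameters have no effect on the observed distribution, and the charge is too high. Geiger *et al.* (1996) proposed charging instead for the *effective dimension*, the generic rank of the Jacobian matrix of the observed distribution.

This matrix has one row for each joint state of the observed variables, so it cannot be written down for a large network. Rusakov and Geiger (2003) reduce the cost by treating disjoint Markov neighborhoods of the latent nodes separately. Within a neighborhood their method remains exponential, and it evaluates the matrix at random points.

More is known for particular models. Latent class models, which are naive Bayes models with a latent class variable, correspond to secant varieties. Their dimensions have been determined in many cases (Abo *et al.*, 2009; Taveira Blomenhofer and Casarotti, 2023). Evans (2018) treats general graphs when the latent cardinalities are unrestricted. For the related tensor network varieties, Bernardi *et al.* (2021) give an upper bound that is sharp in a certain range.

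The work closest to ours is that of Zhang and Kočka (2004) on trees and of Chen *et al.* (2005) on polytrees. The central theorem of the latter paper obtains the number of redundant parameters of a regular compact polytree by adding up those of the Markov boundaries of its latent nodes. Each boundary is then converted into a latent class model.

In this paper we allow loops. We prove four theorems.

1. The Markov boundary decomposition holds in any network that splits at a family, provided that a rank condition is met there. The polytree theorem is a corollary.
2. In every network, the number of redundant parameters is a sum of terms found by passing messages along a decomposition tree. No regularity is needed. The resulting randomized algorithm uses a number of arithmetic operations that is linear in the number of nodes and polynomial in the sizes of the tables and separator state spaces.
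3. For bounded treewidth and bounded cardinalities, the effective dimension can be computed in deterministic polynomial time.
4. For every network, computing the effective dimension reduces in randomized polynomial time to computing the probabilities of single data cases. Hence, for a randomized polynomial-time algorithm, only the latent part of the moral graph needs bounded treewidth.

We know of no earlier polynomial-time algorithm for the classes in the third and fourth theorems. We do not obtain a closed formula for latent class models.

## 2. Background

All variables have finitely many states, and at least two. For a variable or a set of variables $\mathbf Y$, we write $|\mathbf Y|$ for the number of joint states. Thus $|\emptyset|=1$.

### 2.1. Graphs and Bayesian Networks

A *model* $M$ consists of an acyclic directed graph with $n$ nodes, a cardinality for each node, and a division of the nodes into observed nodes $\mathbf O$ and latent nodes $\mathbf H$. The *family* of a node $X$ is $Fa(X)=\{X\}\cup Pa(X)$, where $Pa(X)$ is the set of its parents. The *table* $\theta_X=P(X\mid Pa(X))$ is a function of the states of $Fa(X)$. The observed distribution is

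$$P_\theta(\mathbf O)=\sum_{\mathbf H}\prod_X\theta_X .$$

For $\mathbf L\subseteq\mathbf H$, let $T(\mathbf L)$ consist of the nodes in $\mathbf L$ and their children. These are the nodes whose tables involve $\mathbf L$. The *Markov boundary model* $M^{\mathbf L}$ is defined on the union of their families. It keeps only the edges that point into $T(\mathbf L)$, and its only latent nodes are those in $\mathbf L$. For a single node $H$ we write $T(H)$ and $M^H$.

### 2.2. Effective Dimensions

The parameters $\theta=(\theta_1,\dots,\theta_N)$ are the table entries, with the last state of each node omitted. Their number is the *standard dimension*

$$N=ds(M)=\sum_X(|X|-1)\,|Pa(X)| .$$

We call $\theta$ *positive* if all table entries are positive. Each $P_\theta(\mathbf o)$ is a polynomial with integer coefficients. It has degree at most $n$ and is affine in each parameter.

Let $J(\theta)=[\partial P_\theta(\mathbf o)/\partial\theta_j]$, with one row for every state $\mathbf o$ of $\mathbf O$. A property holds for *generic* $\theta$ if it holds outside the zero set of some nonzero polynomial. The *effective dimension* $de(M)$ is the generic rank of $J$. Equivalently, it is the largest order of a minor of $J$ that is not the zero polynomial. The *deficiency* of $M$ is

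$$df(M)=ds(M)-de(M).$$

A *direction* $\delta$ assigns to each node $X$ a function $\delta_X$ on the states of $Fa(X)$ whose sum over the states of $X$ is zero. If $F$ depends on $\theta$, then $\delta F$ denotes its derivative along $\delta$. The kernel of $J(\theta)$ consists of the directions with $\delta P=0$.

We use the following fact (Schwartz, 1980). Suppose the variables of a nonzero polynomial of degree at most $D$ are drawn independently and uniformly from $q$ elements of a field. Then the polynomial vanishes with probability at most $D/q$.

### 2.3. Polytree Models

A *polytree* is a model whose underlying undirected graph has no cycles. For a latent node $H$ and a child $C$ of $H$, put

$$A(H,H)=|Pa(H)|,\qquad A(H,C)=1+(|C|-1)\,|Pa(C)\setminus\{H\}| .$$

The model is *regular* if

$$|H|\le\prod_{X'\in T(H)\setminus\{X\}}A(H,X')\qquad\text{for all }H\in\mathbf H,\ X\in T(H). \tag{1}$$

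A polytree is *compact* if every observed node that has a child has no other neighbor. Theorem 2 of Chen *et al.* (2005) states that a regular compact polytree satisfies

$$de(M)=ds(M)-\sum_{H\in\mathbf H}df(M^H). \tag{2}$$

### 2.4. Decomposition Trees

A *decomposition tree* (Darwiche, 2001) is a rooted tree whose leaves are the nodes of $M$ and whose other vertices have two children each. Let $\mathbf N_v$ be the set of nodes at or below a vertex $v$. The *separator* $\mathbf S_v$ consists of the variables that occur both in the family of a node in $\mathbf N_v$ and in the family of a node outside $\mathbf N_v$. The *width* $w$ of the tree is the largest of the numbers $|\mathbf S_v|$ and $|Fa(X)|$. Note that $w$ counts joint states and that $N\le nw$.

The *moral graph* joins two nodes when they lie in a common family. The *treewidth* of $M$ is that of its moral graph.

Suppose the treewidth is at most $\tau$ and all cardinalities are at most $\kappa$. For fixed $\tau$, a tree decomposition with at most $\tau+1$ variables per bag can be found in linear time (Bodlaender, 1996). Attach each node as a leaf to a bag that contains its family. Make the tree binary by duplicating bags, discarding empty branches and suppressing vertices with one child. Every separator then lies in a bag, so we obtain a decomposition tree with $w\le\kappa^{\tau+1}$.

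## 3. Effective Dimensions of Networks with Loops

We state the four theorems here and prove them in Sections 4 to 7.

Our running example starts from the binary model $M_1$ with edges

$$H_1\to H_2,\quad H_1\to Y_1,\quad H_2\to Y_2,\quad X\to Y_1,\quad X\to Y_2,$$

in which $H_1$ and $H_2$ are latent. It has one loop and 12 parameters, and it satisfies (1).

The tables involving $H_1$ have 7 parameters. Summing out $H_1$ gives $P(Y_1,H_2\mid X)$ with $H_2$ independent of $X$, a family of dimension 5. The tables involving $H_2$ have 6 parameters and give $P(Y_2\mid H_1,X)$, a family of dimension 4. Both dimensions are attained already when $H_2$ copies $H_1$. So each boundary model has deficiency 2 (see Section 4.1), and (2) predicts $de(M_1)=8$. This is false, because distributions of three binary variables have only 7 dimensions.

### 3.1. Decomposition at a Family

Partition $\mathbf H$ into $\mathbf L_1$ and $\mathbf L_2$, and let $C$ be any node. Put $\mathbf T_i=T(\mathbf L_i)\setminus\{C\}$, and let $\mathbf F_i$ be the union of the families of the nodes in $\mathbf T_i$. We say that $C$ *splits* $M$ into $\mathbf L_1$ and $\mathbf L_2$ if every member of $\mathbf F_1\cap\mathbf F_2$ is an observed parent of $C$.

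Each side of a split may contain arbitrary loops, and families without latent members are unrestricted. The sets $\mathbf T_1$ and $\mathbf T_2$ are disjoint, since the family of a common node would put a latent node into $\mathbf F_1\cap\mathbf F_2$. Consequently, the latent members of $\mathbf F_i$ belong to $\mathbf L_i$.

Let

$$\mathbf Z=Fa(C)\cap\mathbf O,\qquad \mathbf R_i=Fa(C)\cap\mathbf L_i,\qquad \mathbf O_i=(\mathbf F_i\cap\mathbf O)\setminus\mathbf Z .$$

For each state $\mathbf z$ of $\mathbf Z$, define the matrix

$$\Gamma_i^{\mathbf z}(\mathbf o_i,\mathbf r_i)=\sum_{\mathbf L_i\setminus\mathbf R_i}\ \prod_{X\in\mathbf T_i}\theta_X .$$

The split is *regular* if, for generic $\theta$, each of these matrices has linearly independent columns.

**THEOREM 1.** *Suppose a node splits a model $M$ into $\mathbf L_1$ and $\mathbf L_2$, and the split is regular. Then*

$$de(M)=ds(M)-df(M^{\mathbf L_1})-df(M^{\mathbf L_2}).$$

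**COROLLARY 1.** *Equation (2) holds for every regular polytree.*

Obtain $M_2$ from $M_1$ by adding the edge $X\to H_2$. Now $H_2$ splits the model into $\{H_1\}$ and $\{H_2\}$. The split is regular, because the $2\times2$ matrices $P(h_1)P(y_1\mid h_1,x)$ and $P(y_2\mid h_2,x)$ are generically invertible. The two boundary models have deficiencies $9-6=3$ and $8-4=4$. Hence $de(M_2)=14-3-4=7$.

### 3.2. Decomposition of Arbitrary Networks

The failure of (2) for $M_1$ cannot be repaired by using larger neighborhoods.

**PROPOSITION 1.** *For no fixed $\rho$ is there a formula, valid for all binary models of treewidth two, that gives $de(M)$ as a sum over the nodes of terms depending only on the part of $M$ within distance $\rho$ of each node.*

The terms of a general decomposition must therefore receive information from distant parts of the network. Our second theorem shows that the size of these messages need depend only on the width.

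**THEOREM 2.** *Let $M$ be any model, given with a decomposition tree of width $w$. For every $\theta$, Section 5 constructs one matrix $\Lambda_v$ for each vertex $v$, with at most $w^3$ rows and $2w^2$ columns, such that*

$$\operatorname{rank}J(\theta)=ds(M)-\sum_v\dim\ker\Lambda_v . \tag{3}$$

*The right side can be evaluated with $O(nw^7)$ arithmetic operations. For $0<\varepsilon<1$, evaluating it at a random point modulo a random prime of $O(\log(nw/\varepsilon))$ bits gives $de(M)$ with probability at least $1-\varepsilon$.*

The model $M_1$ has a decomposition tree of width 8. This remains true when the edge $H_1\to H_2$ is replaced by a binary latent chain of any length.

### 3.3. Deterministic Computation

A random evaluation certifies only a lower bound on $de(M)$. Our third theorem removes the randomness.

**THEOREM 3.** *Let $M$ be any model, given with a decomposition tree of width $w$. Then $de(M)$ can be computed deterministically with $(nw)^{O(w^2)}$ bit operations. In particular, it can be computed in deterministic polynomial time for models of bounded treewidth and bounded cardinalities.*

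For such models one can therefore also decide in polynomial time whether the parameters are generically locally identifiable, that is, whether $de(M)=ds(M)$.

### 3.4. Reduction to Likelihood Evaluation

Edges among observed nodes can make the width large while the likelihood stays easy to compute. The last theorem covers this situation.

**THEOREM 4.** *Let $M$ be any model, let $N=ds(M)$, and let $0<\varepsilon<1$. There is a randomized algorithm whose output never exceeds $de(M)$ and equals it with probability at least $1-\varepsilon$. It uses $(N+1)\lceil N\ln(2N/\varepsilon)\rceil$ exact evaluations of probabilities $P_\theta(\mathbf o)$, at positive rational parameters of $O(\log(N/\varepsilon))$ bits each. Its remaining work is polynomial in $N$ and $\log(1/\varepsilon)$.*

Variable elimination computes $P_\theta(\mathbf o)$ in polynomial time when the subgraph of the moral graph induced by $\mathbf H$ has bounded treewidth. It also does so for all polytrees. In both cases, Theorem 4 gives a randomized algorithm that is polynomial in $ds(M)$, with no bound on the cardinalities and no regularity assumption. In the running example, we may add any number of observed nodes and any edges out of observed nodes, as long as the graph stays acyclic.

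## 4. Proof of Theorem 1

### 4.1. Closed Sets of Nodes

Call a set $\mathbf T$ of nodes *closed* if, for each latent node $H$, the set $T(H)$ is contained in $\mathbf T$ or disjoint from it. In that case

$$Q_{\mathbf T}=\sum_{\mathbf H\cap\mathbf T}\ \prod_{X\in\mathbf T}\theta_X$$

is a function of observed variables only. The following lemma is a differential form of the factorization of Tian and Pearl (2002).

**LEMMA 1.** *Partition the nodes into closed sets, and let $\theta$ be positive. Then $\delta P=0$ if and only if $\delta Q_{\mathbf T}=0$ for every part $\mathbf T$.*

**Proof:** Since $P=\prod_{\mathbf T}Q_{\mathbf T}$, the condition is sufficient.

For the converse, order the nodes topologically as $X_1,\dots,X_n$. Let $P_t$ be the marginal distribution of the observed nodes among the first $t$, with $P_0=1$. Then $P_t=\prod_{\mathbf T}Q_{\mathbf T,t}$, where $Q_{\mathbf T,t}$ is formed like $Q_{\mathbf T}$ from the members of $\mathbf T$ among the first $t$ nodes. Passing from $t-1$ to $t$ can change only the factor of the part that contains $X_t$. Therefore

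$$Q_{\mathbf T}=\prod_{t:\,X_t\in\mathbf T}P_t/P_{t-1}.$$

Each $P_t$ is positive and is a linear function of $P$. So $\delta P=0$ implies $\delta Q_{\mathbf T}=0$. Q.E.D.

For $\mathbf L\subseteq\mathbf H$, let $K(\mathbf L)$ be the kernel of the Jacobian when only the nodes in $\mathbf L$ are latent. By marginalization, $K(\mathbf L)\subseteq K(\mathbf H)$. Take any $\mathbf T\supseteq T(\mathbf L)$, and apply Lemma 1 to $\mathbf T$ and the singletons outside it. We obtain

$$K(\mathbf L)=\Big\{\delta:\ \delta_X=0\text{ for }X\notin\mathbf T,\quad \delta\sum_{\mathbf L}\prod_{X\in\mathbf T}\theta_X=0\Big\}. \tag{4}$$

With $\mathbf T=T(\mathbf L)$, the same conditions describe the kernel for $M^{\mathbf L}$. Hence $K(\mathbf L)$ has generic dimension $df(M^{\mathbf L})$.

### 4.2. Proof of Theorem 1

Fix a generic positive $\theta$. It suffices to show that

$$K(\mathbf H)=K(\mathbf L_1)\oplus K(\mathbf L_2).$$

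The node $C$ belongs to at most one of the sets $\mathbf F_i\cup\mathbf L_i$. Number the sides so that $C\notin\mathbf F_2\cup\mathbf L_2$. Then $\Gamma_2^{\mathbf z}$ does not depend on the state of $C$.

For each $\mathbf z$, write $\theta_C$ as a matrix $F$ with rows $\mathbf r_1$ and columns $\mathbf r_2$. We omit $\mathbf z$ from the notation, and all equations below hold for every $\mathbf z$. By (4):

- $K(\mathbf H)$ consists of the directions supported on $\mathbf T_1\cup\mathbf T_2\cup\{C\}$ with $\delta(\Gamma_1F\Gamma_2^\top)=0$.
- $K(\mathbf L_1)$ consists of those supported on $\mathbf T_1\cup\{C\}$ with $\delta(\Gamma_1F)=0$.
- $K(\mathbf L_2)$ consists of those supported on $\mathbf T_2\cup\{C\}$ with $\delta(F\Gamma_2^\top)=0$.

A direction in $K(\mathbf L_1)\cap K(\mathbf L_2)$ is supported on $C$ and satisfies $\Gamma_1\,\delta F=0$. It is zero because $\Gamma_1$ is injective. So the sum is direct.

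Now let $\delta\in K(\mathbf H)$, so that

$$\delta\Gamma_1\,F\,\Gamma_2^\top+\Gamma_1\,\delta F\,\Gamma_2^\top+\Gamma_1F\,\delta\Gamma_2^\top=0. \tag{5}$$

Put $\Psi=(\Gamma_2^\top\Gamma_2)^{-1}\Gamma_2^\top$ and $U=F(\Psi\,\delta\Gamma_2)^\top$. Multiplying (5) on the right by $\Psi^\top$ gives

$$\delta\Gamma_1\,F+\Gamma_1(\delta F+U)=0. \tag{6}$$

Multiply (6) by $\Gamma_2^\top$, subtract the result from (5), and cancel $\Gamma_1$. This gives

$$F\,\delta\Gamma_2^\top-U\Gamma_2^\top=0. \tag{7}$$

Let $\delta'$ equal $\delta$ on $\mathbf T_1$ and $\delta F+U$ at $C$. Let $\delta''$ equal $\delta$ on $\mathbf T_2$ and $-U$ at $C$. Set both to zero elsewhere, so that $\delta=\delta'+\delta''$. By (6) and (7), they lie in $K(\mathbf L_1)$ and $K(\mathbf L_2)$ respectively, provided that they are directions. That is, $U$ must sum to zero over the states of $C$.

The table $F$ sums to one over these states, and $\Psi\,\delta\Gamma_2$ does not depend on them. So the sum of $U$ is the $\mathbf r_2$-entry of $\Psi\,\delta\Gamma_2\mathbf 1$, where $\mathbf 1$ is the vector of ones. It remains to prove that

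$$\delta(\Gamma_2\mathbf 1)=0. \tag{8}$$

Delete all edges into nodes outside $\mathbf T_1\cup\mathbf T_2\cup\{C\}$, and give those nodes arbitrary positive tables. By (4), $\delta$ lies in the kernel for the new network.

In this network, every proper descendant of $C$ lies in $\mathbf T_1$. Indeed, $C$ has no child in $\mathbf T_2$, because $C\notin\mathbf F_2$. A node of $\mathbf T_1$ with a child in $\mathbf T_2$ belongs to $\mathbf F_1\cap\mathbf F_2\subseteq Pa(C)$, so it is not a descendant of $C$.

Sum out $C$ and its descendants. The restriction of $\delta$ lies in the kernel for the network that remains. There $\mathbf T_2$ and its complement are closed, and $Q_{\mathbf T_2}=\Gamma_2\mathbf 1$. Lemma 1 now gives (8). Q.E.D.

### 4.3. Polytrees and Long Loops

**Proof of Corollary 1:** Join each variable to the tables in which it occurs. For a polytree, the resulting graph is a forest. Given a latent node $H$ and $X\in T(H)$, cut the link between $H$ and $\theta_X$. Multiply those tables on the side of $H$ that involve latent variables, and sum out the latent variables other than $H$. Call the result the *message from $H$ to $X$*. We regard it as a matrix with one column for each state of $H$.

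We first show that every message generically has independent columns. This is the counterpart of Lemma 7 of Chen *et al.* (2005). We use induction on the number of tables on the side of $H$.

For $X'\in T(H)\setminus\{X\}$, let $u_{X'}(h)$ be the slice of $\theta_{X'}$ at $H=h$. Column $h$ of the message has the form $\bigotimes_{X'}E_{X'}u_{X'}(h)$. Here $E_{X'}$ is a Kronecker product with one factor for each member of $Fa(X')\setminus\{H\}$. A latent member contributes its message to $X'$, which is injective by induction. An observed member contributes a matrix with nonzero columns of disjoint supports. So $E_{X'}$ is injective, and it suffices to find one choice of tables for which the tensors $\bigotimes_{X'}u_{X'}(h)$ are independent.

If $X'$ is a child of $H$, its slices can be chosen separately for each $h$, and the possible slices span a space of dimension $A(H,X')$. If $X'=H$, take arbitrary positive vectors of length $A(H,H)$ and normalize them afterwards. Normalization applies the same invertible diagonal matrix to all of them, so it preserves independence. The available tensors therefore span a space of dimension $\prod_{X'}A(H,X')$. By (1), we can choose $|H|$ independent ones.

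We now prove (2) by induction on the number of latent nodes. If no family contains two latent nodes, the sets $T(H)$ are disjoint and closed, and Lemma 1 gives (2).

Otherwise some family $Fa(C)$ contains two latent nodes, one of which is a parent $H$ of $C$. Remove the edge $H\to C$. Let $\mathbf L_2$ consist of the latent nodes still connected to $H$, and let $\mathbf L_1$ consist of the rest. Both sets are nonempty, and $\mathbf F_1\cap\mathbf F_2=\emptyset$. Each $\Gamma_i^{\mathbf z}$ is a Kronecker product of messages and positive columns, so the split is regular. Hence $K(\mathbf H)=K(\mathbf L_1)\oplus K(\mathbf L_2)$. Condition (1) persists when only $\mathbf L_i$ is latent, so the induction hypothesis applies to both summands. Q.E.D.

**Proof of Proposition 1:** Take two copies of the binary chain

$$Y\leftarrow H_1\to\cdots\to H_k\to Y',$$

with $H_1,\dots,H_k$ latent, and add two binary observed roots. In the first model, each root is a parent of both ends of one chain. In the second, each root is a parent of $Y$ in one chain and of $Y'$ in the other. In both models, every end receives exactly one root as a parent.

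Both models have treewidth two. For large $k$, they have the same neighborhoods of radius $\rho$, with the same multiplicities.

The first model has two independent parts with three observed nodes each. Its effective dimension is at most 14.

The second model has $4k+16$ parameters. The boundary model of each of its chains is a regular polytree in which every latent node contributes deficiency 2. For the end nodes this was computed in Section 3. For an interior node, four parameters produce an arbitrary binary transition table. By Lemma 1 and Corollary 1, the effective dimension is $4k+16-4k=16$. Q.E.D.

## 5. Proof of Theorem 2

### 5.1. Partial Products

Let $v$ be a vertex of the decomposition tree. For a state $\mathbf o$ of $\mathbf O\cap\mathbf N_v$ and a state $\mathbf s$ of $\mathbf S_v$, put

$$\Phi_v(\mathbf o,\mathbf s)=\sum\ \prod_{X\in\mathbf N_v}\theta_X .$$

The sum runs over the joint states of the variables in the families of $\mathbf N_v$ that agree with both $\mathbf o$ and $\mathbf s$. The matrix $\Phi_v$ has at most $w$ columns. At the root it is the single column $P_\theta$.

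Suppose $v$ has children $a$ and $b$. The variables common to their families are those of $\mathbf S_a\cap\mathbf S_b$, and $\mathbf S_v\subseteq\mathbf S_a\cup\mathbf S_b$. Hence

$$\Phi_v=(\Phi_a\otimes\Phi_b)B_v, \tag{9}$$

where $B_v((\mathbf s_a,\mathbf s_b),\mathbf s)$ is 1 if the three states agree wherever they overlap, and 0 otherwise.

This is a hierarchical tensor representation in the sense of Hackbusch and Kühn (2009). The next argument is related to the description of tangent spaces for that format by Uschmajew and Vandereycken (2013). In our setting the matrices $B_v$ are fixed, and no ranks are assumed to be full.

### 5.2. The Local Matrices

Fix $\theta$, with coordinates in any field. Let $U_v$ be the column space of $\Phi_v$. By (9), $U_v\subseteq U_a\otimes U_b$.

Define a subspace $W_v$ of the domain of $\Phi_v$, starting from the root. At the root, $W_v$ is the whole one-dimensional domain. If $v$ has children $a$ and $b$, put

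$$W_a=\operatorname{span}\{(I\otimes\lambda\Phi_b)B_vu:\ u\in W_v,\ \lambda\text{ a row vector}\}, \tag{10}$$

and define $W_b$ symmetrically. Then $(I\otimes\Phi_b)B_vu\in W_a\otimes U_b$ and $(\Phi_a\otimes I)B_vu\in U_a\otimes W_b$ for all $u\in W_v$.

Let $x_a$ and $x_b$ be linear maps from $W_a$ and $W_b$ to the target spaces of $\Phi_a$ and $\Phi_b$. By the preceding inclusions, we can define a linear map on $W_v$ by

$$L_v(x_a,x_b)\,u=(x_a\otimes I)(I\otimes\Phi_b)B_vu+(I\otimes x_b)(\Phi_a\otimes I)B_vu. \tag{11}$$

**LEMMA 2.** *The map $L_v(x_a,x_b)$ takes its values in $U_a\otimes U_b$ if and only if $x_a$ takes its values in $U_a$ and $x_b$ takes its values in $U_b$.*

**Proof:** Sufficiency is clear from (11). For necessity, let $\pi$ be a row vector that vanishes on $U_a$, and let $\lambda$ be arbitrary. Apply $\pi\otimes\lambda$ to (11). The left side and the second term vanish, so

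$$\pi x_a\big((I\otimes\lambda\Phi_b)B_vu\big)=0.$$

By (10), $\pi x_a=0$. Since this holds for every such $\pi$, the values of $x_a$ lie in $U_a$. The argument for $x_b$ is the same. Q.E.D.

For a direction $\delta$ supported on $\mathbf N_v$, let $D_v(\delta)$ be the restriction of $\delta\Phi_v$ to $W_v$. Put

$$\mathcal X_v=\operatorname{im}D_v\cap\operatorname{Hom}(W_v,U_v).$$

This space has dimension at most $w^2$. At a leaf, define $\Lambda_v=D_v$. At any other vertex, define $\Lambda_v$ to be the restriction of $L_v$ to a map

$$\Lambda_v:\ \mathcal X_a\oplus\mathcal X_b\longrightarrow\operatorname{Hom}(W_v,U_a\otimes U_b).$$

These maps have the sizes stated in the theorem.

### 5.3. Proof of Theorem 2

Differentiating (9) gives $D_v=L_v\circ(D_a\oplus D_b)$. By Lemma 2, if $D_v(\delta_a,\delta_b)$ takes its values in $U_v$, then $D_a(\delta_a)\in\mathcal X_a$ and $D_b(\delta_b)\in\mathcal X_b$. Every element of $\mathcal X_a\oplus\mathcal X_b$ lies in the image of $D_a\oplus D_b$. Therefore

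$$\mathcal X_v=\operatorname{im}\Lambda_v\cap\operatorname{Hom}(W_v,U_v), \tag{12}$$

and $D_a\oplus D_b$ maps $\ker D_v$ onto $\ker\Lambda_v$ with kernel $\ker D_a\oplus\ker D_b$. Thus

$$\dim\ker D_v=\dim\ker D_a+\dim\ker D_b+\dim\ker\Lambda_v .$$

At the root, $D_v$ is the Jacobian. Unfolding this recursion proves (3).

The computation makes three passes over the tree and never forms $\Phi_v$ except at the leaves.

1. Going up, compute the matrix $R_v$ of $\Phi_v$ with respect to a basis of $U_v$. At an internal vertex, a rank factorization of $(R_a\otimes R_b)B_v$ yields both $R_v$ and the matrix of the inclusion $U_v\subseteq U_a\otimes U_b$.
2. Going down, compute the spaces $W_v$ from (10). The vectors $\lambda\Phi_b$ are exactly the vectors in the row space of $R_b$.
3. Going up, compute $\Lambda_v$ from (11), with $R_a,R_b$ in place of $\Phi_a,\Phi_b$. Then compute its kernel and the space (12). At a leaf, use the definitions directly.

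The most expensive step is Gaussian elimination on a matrix with $O(w^3)$ rows and $O(w^2)$ columns. It takes $O(w^7)$ operations, and there are $2n-1$ vertices.

Finally, fix a nonzero minor of $J$ of order $de(M)$. Its degree is at most $nN$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. A table entry has norm at most $w$, and the network has at most $w^n$ joint states. Hence an entry of $J$ has norm at most $nw^{2n}$, and the minor has norm at most $N!\,(nw^{2n})^N$. Its coefficients therefore have at most $\beta$ bits, where $\beta$ is polynomial in $n$ and $w$.

Choose $q\ge 2nN/\varepsilon$ so that the interval $[q,2q]$ contains at least $2\beta/\varepsilon$ primes. By the prime number theorem, $q$ can be taken polynomial in $n$, $w$ and $1/\varepsilon$. A uniformly random prime $p$ from this interval divides a fixed nonzero coefficient of the minor with probability at most $\varepsilon/2$. If it does not, the minor vanishes at a random point modulo $p$ with probability at most $\varepsilon/2$. All larger minors vanish identically. So the computed rank is $de(M)$ with probability at least $1-\varepsilon$. Q.E.D.

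## 6. Proof of Theorem 3

We must decide whether $J$ has a nonzero minor of a given order without choosing a value of $\theta$. We do so by integrating the sum of the squares of these minors exactly.

The proof draws on three known ideas. Determinants can be expressed by anticommuting symbols (Berezin, 1966). Sums of squared determinants can be evaluated along tree decompositions, as Bodlaender *et al.* (2015) did for connectivity problems. Identity testing can be made deterministic by keeping a polynomial amount of linear information at each cut, as Raz and Shpilka (2005) did for branching programs. The difficulty in our case is that an entry of $J$ may depend on all the tables.

### 6.1. A Sum of Squares

Let $\mathcal A$ be the ring of integer polynomials in $\theta_1,\dots,\theta_N$ and further symbols $\xi_1,\eta_1,\dots,\xi_N,\eta_N$. The new symbols have square zero, anticommute with one another, and commute with the $\theta_j$. The products $\xi_i\eta_j$ then commute with everything.

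Define a linear map $E:\mathcal A\to\mathbb Z$ by

$$E\Big[\prod_j\theta_j^{\alpha_j}\prod_{i\in I}\xi_i\eta_i\Big]=\prod_j\alpha_j!\ ,$$

and let $E$ vanish on every monomial in which the $\xi$'s and the $\eta$'s have different index sets. If $f$ and $f'$ involve disjoint sets of indices, then

$$E[ff']=E[f]\,E[f']. \tag{13}$$

It is enough to check this for monomials. The index sets of the $\xi$'s and $\eta$'s match in $ff'$ exactly when they match in both factors. In that case each factor is, up to sign, a monomial in $\theta$ times a product of commuting pairs $\xi_i\eta_i$, and (13) follows.

Put $G=J^\top J$ and $g=\sum_{i,j}G_{ij}\,\xi_i\eta_j$.

**LEMMA 3.** *For $0\le r\le N$, the integer $E[g^r]$ is positive if $r\le de(M)$ and zero otherwise.*

**Proof:** Write $g=\sum_i g_i$ with $g_i=\xi_i\sum_jG_{ij}\eta_j$. The $g_i$ commute and have square zero. So $g^r=r!\sum_I\prod_{i\in I}g_i$, where $I$ runs over the sets of $r$ indices. For a permutation $\sigma$ of $I$, we have

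$$\prod_{i\in I}\xi_i\eta_{\sigma(i)}=\operatorname{sgn}(\sigma)\prod_{i\in I}\xi_i\eta_i .$$

Since $\alpha!=\int_0^\infty t^\alpha e^{-t}\,dt$, it follows that

$$E[g^r]=r!\int_{(0,\infty)^N}\ \sum_I\det G_{I,I}(\theta)\ e^{-\theta_1-\cdots-\theta_N}\,d\theta .$$

By the Cauchy–Binet formula, $\sum_I\det G_{I,I}$ is the sum of the squares of all minors of $J$ of order $r$. The integral is positive if one of these minors is a nonzero polynomial, and zero otherwise. Q.E.D.

The domain of integration includes points that are not probability tables. This is harmless, because only the vanishing of polynomials is being tested.

### 6.2. Messages

Let $\theta'$ be a second copy of the parameters, and put $k_v=\Phi_v(\theta)^\top\Phi_v(\theta')$. This matrix has at most $w^2$ entries. By (9),

$$k_v=B_v^\top(k_a\otimes k_b)B_v . \tag{14}$$

For a polynomial $f(\theta,\theta')$, define four elements of $\mathcal A$ by setting $\theta'=\theta$ in

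$$f^{00}=f,\qquad f^{10}=\sum_i\xi_i\frac{\partial f}{\partial\theta_i},\qquad f^{01}=\sum_j\eta_j\frac{\partial f}{\partial\theta'_j},\qquad f^{11}=\sum_{i,j}\xi_i\eta_j\frac{\partial^2 f}{\partial\theta_i\,\partial\theta'_j}.$$

The product rule gives

$$\begin{aligned}
(fh)^{00}&=f^{00}h^{00},\\
(fh)^{10}&=f^{10}h^{00}+f^{00}h^{10},\\
(fh)^{01}&=f^{01}h^{00}+f^{00}h^{01},\\
(fh)^{11}&=f^{11}h^{00}+f^{10}h^{01}-f^{01}h^{10}+f^{00}h^{11}.
\end{aligned} \tag{15}$$

The *messages* of $v$ are the elements $f^{00},f^{10},f^{01},f^{11}$, where $f$ runs over the entries of $k_v$. There are at most $4w^2$ of them. They have the following properties.

(a) They involve only the indices of parameters that belong to nodes in $\mathbf N_v$.

(b) Messages of types $00$ and $11$ commute with everything. Any two messages of types $10$ or $01$ anticommute, whether or not they belong to the same vertex.

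(c) By (14) and (15), each message of an internal vertex is an explicit signed sum of at most $4w^4$ products. Each product consists of one message of $a$ and one message of $b$.

(d) At the root, $k_v=\sum_{\mathbf o}P_\theta(\mathbf o)P_{\theta'}(\mathbf o)$. Its message of type $11$ is therefore $g$.

The messages may have exponentially many terms. The algorithm stores only the values of $E$ on their products.

### 6.3. Proof of Theorem 3

List the messages of $v$ in a fixed order as $y_{v,1},y_{v,2},\dots$. For every vector $\alpha$ of nonnegative integers with sum at most $N$, put

$$y_v^\alpha=y_{v,1}^{\alpha_1}y_{v,2}^{\alpha_2}\cdots,\qquad \mu_v(\alpha)=E[y_v^\alpha].$$

The array $\mu_v$ has at most $(N+1)^{4w^2}$ entries. We compute these arrays from the leaves upward. By (d), the array at the root contains $E[g^r]$ for every $r\le N$. By Lemma 3, $de(M)$ is the largest $r$ for which this entry is nonzero.

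*Leaves.* The messages of a leaf involve at most $w$ indices and have degree at most two in $\theta$. We expand $y_v^\alpha$ in $\mathcal A$ one factor at a time and then apply $E$. After like terms are collected, each partial product has at most $(2N+1)^w4^w$ terms.

*Internal vertices.* Let $\alpha$ have sum $r\le N$. Replace each of the $r$ factors of $y_v^\alpha$ by its expression from (c). Multiply out, and use (b) to move the messages of $a$ to the left and sort both groups. This gives

$$y_v^\alpha=\sum_{\beta,\gamma}c_{\beta\gamma}\ y_a^\beta\,y_b^\gamma$$

with integer coefficients, where $\beta$ and $\gamma$ each have sum $r$. In particular, no exponent vector with sum above $N$ is ever needed. By (a) and (13),

$$\mu_v(\alpha)=\sum_{\beta,\gamma}c_{\beta\gamma}\ \mu_a(\beta)\,\mu_b(\gamma). \tag{16}$$

To find the coefficients, treat the messages of $a$ and $b$ as formal symbols that obey (b). Multiply in one factor at a time, collecting like terms after each step. At most $(N+1)^{8w^2}$ terms are kept at any stage. Since $N\le nw$, the computation over the whole tree uses $(nw)^{O(w^2)}$ arithmetic operations on integers.

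*Sizes of the integers.* The norm $\|\cdot\|$ of Section 5.3 extends to $\mathcal A$ and is submultiplicative. An entry of $k_v$ is a sum of at most $w^{2n}$ products of at most $2n$ table entries, so its norm is at most $w^{4n}$. It has degree at most $n$ in each of $\theta$ and $\theta'$. Every message thus has norm at most $n^2w^{4n}$ and degree at most $2n$ in $\theta$. It follows that

$$|\mu_v(\alpha)|\le(n^2w^{4n})^N\,(2nN)!\ .$$

The same bound covers the expansions at the leaves. In each formal expansion at an internal vertex, the absolute values of the coefficients sum to at most $(4w^4)^N$. So all integers that occur have polynomially many bits in $n$ and $w$.

This proves the bound on bit operations. The last assertion of the theorem follows from Section 2.4. Q.E.D.

## 7. Proof of Theorem 4

We show that a small random set of rows of $J$ already has full generic rank. The argument is of the kind used for sampling in matroids (Karger, 1998). It applies here because the states of the observed variables can be relabeled.

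**LEMMA 4.** *Draw $t$ states of $\mathbf O$ independently and uniformly. The corresponding rows of $J$ have generic rank less than $de(M)$ with probability at most $Ne^{-t/N}$.*

**Proof:** Let $d=de(M)$. We may assume that $d\ge1$. Regard the rows as vectors over the field of rational functions in $\theta$, so that rank means generic rank.

Consider the group that permutes the states of each observed variable separately. It acts transitively on the states of $\mathbf O$. An element $\sigma$ also permutes the entries of each table. This defines an invertible affine change of parameters $\theta\mapsto\sigma\theta$ with

$$P_{\sigma\theta}(\sigma\mathbf o)=P_\theta(\mathbf o).$$

By the chain rule, a set of rows and its image under $\sigma$ have the same rank.

Fix a set $\mathcal B$ of $d$ independent rows. Suppose the rows drawn so far have rank $r$, and let $p$ be the fraction of all rows that lie outside their span. For every $\sigma$, the set $\sigma\mathcal B$ is independent, so at least $d-r$ of its members lie outside the span. For uniformly random $\sigma$, the image of each member of $\mathcal B$ is a uniformly random row. Averaging over $\sigma$ gives $dp\ge d-r$.

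The next draw therefore reduces the gap $d-r$ by one with probability at least $(d-r)/d$. After $t$ draws, the expected gap is at most

$$d(1-1/d)^t\le Ne^{-t/N}.$$

The gap is a nonnegative integer, so Markov's inequality gives the lemma. Q.E.D.

**Proof of Theorem 4:** Draw $t=\lceil N\ln(2N/\varepsilon)\rceil$ states of $\mathbf O$. By Lemma 4, their rows contain a nonzero minor of order $de(M)$, except with probability at most $\varepsilon/2$.

Let $\kappa$ be the largest cardinality, and let $q=\lceil 2nN/\varepsilon\rceil$. Draw each parameter independently and uniformly from

$$\Big\{\frac1{\kappa q},\frac2{\kappa q},\dots,\frac q{\kappa q}\Big\}.$$

The minor has degree at most $nN$, so it vanishes at this point with probability at most $\varepsilon/2$.

The omitted last entry of each conditional distribution is at least $1/\kappa$. Hence both $\theta$ and $\theta+e_j/(2\kappa)$ are positive, where $e_j$ is the $j$-th unit vector. Since $P_\theta(\mathbf o)$ is affine in $\theta_j$,

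$$\frac{\partial P_\theta(\mathbf o)}{\partial\theta_j}=2\kappa\,\big(P_{\theta+e_j/(2\kappa)}(\mathbf o)-P_\theta(\mathbf o)\big).$$

So $t(N+1)$ evaluations give the sampled rows exactly. We output their rank, which cannot exceed $de(M)$.

We have $n\le N$ and $\kappa\le N+1$, so the parameters have the stated length. The evaluated probabilities have the common denominator $(2\kappa q)^n$. The rank can therefore be found by exact elimination in polynomial time. Q.E.D.

## 8. Conclusion

We have extended the decomposition of effective dimension from polytrees to networks with loops. The Markov boundary formula holds across every regular split at a family. In general no formula of bounded radius exists, but an exact decomposition with messages holds for every network. For bounded treewidth and bounded cardinalities, the effective dimension can be computed in deterministic polynomial time. With randomization, it can be computed in polynomial time whenever the probability of a data case can be computed exactly in polynomial time.

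The exponent of the deterministic algorithm grows with the width, so the randomized algorithms are the ones suited to practice. We leave open whether a deterministic algorithm can run in time $f(w)\,n^{O(1)}$ for some function $f$.
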